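# Model Checking against Separated Operator Precedence Automata: The Quasi-Polynomial Cost of Hidden Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

A separated Büchi automaton has at most one accepting run on each word, so satisfaction probabilities can be computed by summing over runs. Pontiggia, Bartocci and Chiari extended separation to Operator Precedence Büchi Automata (ωOPBA) in order to verify probabilistic Operator Precedence Automata (pOPA). We observe that their notion leaves ambiguity unrestricted between a push and its pop, and we ask what this hidden ambiguity costs.

For separated ωOPBA that need not be complete, qualitative model checking is already EXPTIME-hard. For complete separated ωOPBA with $n$ states, the cost is quasi-polynomial. Quantitative model checking is decidable in space polynomial in the size of the model and in $n^{\log n}$, and it is hard for $\mathrm{DTIME}(n^{O(\log n)})$ under polynomial-time reductions. It therefore has no polynomial-time algorithm, unconditionally, and the PSPACE bound previously stated for it would imply $\mathrm{DTIME}(n^{O(\log n)})\subseteq\mathrm{PSPACE}$.

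Our upper bound holds whenever ωOPBA are given for both a property and its negation. Under the same assumption, qualitative model checking is in PSPACE. The quantitative algorithm uses a linear representation with negative weights, and recovers probabilities as a least fixed point over positive semidefinite matrices.

## 1 Introduction

Probabilistic pushdown automata model recursive probabilistic programs. To check them against a nondeterministic automaton, one usually determinizes the automaton first, at exponential cost [11, 24]. For finite Markov chains, *separation* avoids this cost [6, 9]. A Büchi automaton is separated if distinct states accept disjoint languages. It is then unambiguous, and model checking reduces to linear algebra.

Pontiggia, Bartocci and Chiari [18] brought separation to the pushdown setting. They define separated ωOPBA and translate a fragment of the temporal logic POTL into them. They state that both qualitative and quantitative model checking of pOPA against complete separated ωOPBA are in PSPACE.

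**Motivating Example.** Their definition constrains a state only if the symbol on top of the stack is never popped. It says nothing about the states used inside a procedure call that returns.

Consider the property "the first call returns, and it invokes $a$ or $b$". An automaton may guess, on entering the call, which of $a$ and $b$ it will see, or that it will see neither. This automaton is complete and separated, yet it has two accepting runs if the call invokes both. Summing over runs then gives "probability" 2, and the equation system of [18] has no solution (Example 3.3).

This raises a question with no counterpart for flat separated automata: *how hard is it to compute probabilities in the presence of the ambiguity that separation hides?*

**Our approach.** A complete separated automaton accepts the complement of its language from its non-initial states. This is the only feature that our algorithms use, and they proceed in three stages.

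1. A descending chain of idempotents reduces the Büchi condition to a condition on finite prefixes.
2. A communication protocol turns that condition into a weighted tree automaton of dimension $n^{O(\log n)}$.
3. The weights may be negative, so the usual least-solution characterization of probabilities fails. We restore it by passing to second moments.

For the lower bound, we hide inside one procedure call an inclusion–exclusion sum over the possible faults in an alternating computation.

**Complexity.** Table 1 summarizes the results. Our quantitative lower bound is on time and our upper bound is on space, so they do not give completeness for one class. They do have the same order of growth. We do not disprove the PSPACE statement of [18]. We show that its proof does not cover all complete separated ωOPBA, and that the statement implies an inclusion that is open.

*Table 1. Model checking against automata with $n$ states. Space bounds are polynomial in the size of the model.*

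| Specification | Model | Qualitative | Quantitative | Reference |
|---|---|---|---|---|
| Separated Büchi | Markov chain | P | P | [2, 9] |
| Büchi | Recursive Markov chain | EXPTIME-complete | EXPSPACE | [11] |
| Deterministic ωOPBA | pOPA | PSPACE | PSPACE | [18] |
| Separated ωOPBA | pOPA | EXPTIME-hard | – | Thm. 4.9 |
| Complete separated ωOPBA | pOPA | PSPACE [18] | space $n^{O(\log n)}$; $\mathrm{DTIME}(n^{O(\log n)})$-hard | Thms. 4.8, 4.10 |
| ωOPBA with its complement | pOPA | PSPACE | as in the previous row | Thms. 4.3, 4.8, 4.10 |

**Related Work.** Finite automata that certify both acceptance and rejection are called *self-verifying* [10]. Determinizing them still has exponential cost [14]. Göös, Kiefer and Yuan [12] show that making them unambiguous can cost $n^{\Omega(\log n)}$ states. They also ask whether communication protocols can yield upper bounds on the size of automata. We obtain such a bound for weighted automata, using the protocol of Aho, Ullman and Yannakakis [1] in the clique-versus-independent-set form of [25], together with Hankel matrices of tree series [5].

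Kiefer and Widdershoven [16] check finite Markov chains against weighted automata with values in $\{0,1\}$, where all equations are linear. Fixed-point equations for Gram matrices of weighted tree automata appear in work on low-rank approximation [19]. Baier, Klüppelholz and Spork [3] study families of finite automata as specifications for Markov chains, and also meet automata that turn out to be ambiguous.

Our lower bounds follow the tradition of encoding alternating machines in pushdown systems [4, 11, 22]. The hashing step adapts a known way of certifying many inequalities at once in nondeterministic communication (cf. [12, 15]).

**Contribution.** We give:

- (a) a proof that separation without completeness leaves qualitative model checking EXPTIME-hard;
- (b) a qualitative algorithm for ωOPBA given with their complement, which takes polynomial time after a PSPACE analysis of the model alone;
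- (c) a quantitative algorithm in quasi-polynomial space for the same class;
- (d) hardness of the quantitative problem for $\mathrm{DTIME}(n^{O(\log n)})$, already for complete separated ωOPBA.

**Organization.** Section 2 recalls the automata. Section 3 shows how separation hides ambiguity. Section 4 gives the algorithms and their complexity, and Section 5 concludes. The appendix contains the remaining proofs.

## 2 Background

### 2.1 Operator Precedence Automata

An *OP alphabet* $(\Sigma,M)$ assigns to each ordered pair of letters one of the relations $\lessdot,\doteq,\gtrdot$. A delimiter $\#$ satisfies $\#\lessdot a$ for all $a\in\Sigma$.

An *ωOPBA* [17] is a tuple $\mathcal B=(\Sigma,M,Q,I,F,\delta)$, where $\delta$ consists of $\delta_{push},\delta_{shift}\subseteq Q\times\Sigma\times Q$ and $\delta_{pop}\subseteq Q^3$. A stack symbol $[a,r]\in\Sigma\times Q$ has *label* $a$. The bottom symbol $\bot$ has label $\#$. In state $p$, with top label $b$ and next letter $a$, the automaton moves to a state $q$ as follows.

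- If $b\lessdot a$, it reads $a$ and pushes $[a,p]$, provided $(p,a,q)\in\delta_{push}$.
- If $b\doteq a$, it reads $a$ and changes the top label to $a$, provided $(p,a,q)\in\delta_{shift}$.
- If $b\gtrdot a$, it reads nothing and pops the top symbol $[b,r]$, provided $(p,r,q)\in\delta_{pop}$.

A run is *final* if it visits $F$ infinitely often. Let $L(q,\beta)$ be the set of words with a final run that starts in $q$ with $\beta$ on top and never pops $\beta$. The language of $\mathcal B$ is $L_{\mathcal B}=\bigcup_{q\in I}L(q,\bot)$.

**Definition 2.1** ([18]). $\mathcal B$ is *separated* if $L(q,\beta)\cap L(q',\beta')=\emptyset$ whenever $q\ne q'$ and $\beta,\beta'$ have the same label. It is *complete* if $\bigcup_{q\in Q}L(q,\bot)=\Sigma^\omega$.

### 2.2 Probabilistic Operator Precedence Automata

A *pOPA* [18] $\mathcal A$ has a finite state set $U$, an initial state $u_0$, and a labeling $\Lambda:U\to\Sigma$. It moves like an ωOPBA, with $\Lambda(u)$ in the role of the next letter. The next state is drawn from a rational distribution $\delta_{push}(u)$, $\delta_{shift}(u)$ or $\delta_{pop}(u,s)$, where $s$ is the state in the popped symbol. If a pop can lead from $u$ to $v$, then $a\gtrdot\Lambda(u)$ must imply $a\gtrdot\Lambda(v)$ for all $a$.

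Runs start in $u_0$ with stack $\bot$ and use moves of positive probability. The *trace* of a run lists $\Lambda(u)$ at each push and shift. By the condition on pops, an ωOPBA reading the trace makes the same sequence of pushes, shifts and pops as the run [18, Section 3]. We say that a run is in a language if its trace is, and we write $P(L)$ for the probability of this event.

The *qualitative* problem asks whether $P(L_{\mathcal B})=1$. The *quantitative* problem asks whether $P(L_{\mathcal B})\ge\varrho$ for a given rational $\varrho$. We write $\|\mathcal A\|$ for the encoding size of $\mathcal A$ and $\varrho$. As in [18], properties such as completeness and separation are promises about the input.

### 2.3 Steps and the Support Chain

A *semi-configuration* is a pair $c=(u,\alpha)$ of a state and a top symbol. Let $c_0=(u_0,\bot)$. The *weight* $\mathrm{wt}(x)$ of a finite path $x$ is the product of the probabilities of its moves.

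An *exit* of sort $(c,v)$ is a path from $c$ whose last move pops the (possibly relabeled) top symbol of $c$ and enters $v$. The total weight of these exits is the *termination probability* $\tau_{c,v}$. Put
$$[c{\uparrow}]=1-\sum_v\tau_{c,v},\qquad \mathcal C^\uparrow=\{c:[c{\uparrow}]>0\}.$$
The set $\mathcal C^\uparrow$ depends only on $\mathcal A$ and is computable in polynomial space [11, 18].

A *step* is a push move, a shift move, or a *support*, which is a push move followed by an exit. A support from $(u,\alpha)$ ends in some $(v,\alpha)$. A *stair* is a finite sequence of consecutive steps. It is *initial* if it starts in $c_0$. It is a *loop at $d$* if it is nonempty and leads from $d$ to $d$.

Each run splits uniquely into infinitely many steps, in which the push steps are the pushes that are never popped. Conversely, every infinite sequence of consecutive steps from $c_0$ is a run.

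Let $\pi$ be an initial stair ending in $d$. The steps of a run begin with $\pi$ iff the run follows $\pi$ and never pops the symbol then on top. Hence
$$P(\text{the steps begin with }\pi)=\mathrm{wt}(\pi)\,[d{\uparrow}].\tag{1}$$
The endpoints of the steps thus form a finite Markov chain on $\mathcal C^\uparrow$, the *support chain* of [18]. A stair that ends in $\mathcal C^\uparrow$ has all its step endpoints there.

Call $d$ *recurrent* if it lies in a bottom strongly connected component (BSCC) of this chain that is reachable from $c_0$. Given $\mathcal C^\uparrow$, pushdown reachability finds the recurrent nodes in polynomial time.

**Lemma 2.2.** Almost surely, the steps of a run enter a BSCC, and every loop at every node of that BSCC occurs infinitely often as a block of consecutive steps.

*Proof.* Almost surely some BSCC is entered and each of its nodes $d$ is visited infinitely often. By (1), each visit is followed by a given loop $y$ at $d$ with probability $\mathrm{wt}(y)>0$, whatever the past. There are only countably many loops. ∎

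## 3 Separation and Hidden Ambiguity

**Definition 3.1.** A *self-verifying ωOPBA* is an ωOPBA with two sets $I_+,I_-$ of initial states, such that the languages $L_+,L_-$ accepted from them partition $\Sigma^\omega$. The property it specifies is $L_+$.

A complete separated ωOPBA is self-verifying, with $I_+=I$ and $I_-=Q\setminus I$. So is the disjoint union of any ωOPBA with one for its complement. After doubling the states, we may assume that $Q=Q_+\uplus Q_-$, that $I_\sigma\subseteq Q_\sigma$, and that no transition involves both sides.

We now show that separated automata can hide arbitrary guesses. Take a finite set $\Omega$ of *opening* letters and one more letter $\mathbf{ret}$. For $a,a'\in\Omega$ let $a\lessdot a'$ and $a\doteq\mathbf{ret}$, and let $\mathbf{ret}\gtrdot$ every letter. A *tree* is a word $a\,t_1\cdots t_k\,\mathbf{ret}$, where $a\in\Omega$, $k\ge0$, and the $t_i$ are trees.

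A *checker* is a deterministic automaton for trees, with a start state $z_0$ and a set of accepting states. On an opening letter $a$, it stores its state $z$ on a stack and enters $\mathit{in}(z,a)$. On $\mathbf{ret}$ in state $z'$, it removes the last stored state $z$ and enters $\mathit{out}(z',z)$.

**Lemma 3.2.** Suppose we are given finitely many checkers, each with a sign $+$ or $-$, and no tree is accepted by checkers of both signs. One can build in polynomial time a separated ωOPBA $\mathcal B$ with the following property: for every tree $t$ and $a\in\Omega$, it accepts $ta^\omega$ iff a positive checker accepts $t$. If every tree is accepted by some checker, then $\mathcal B$ is complete.

*Proof.* The states are those of the checkers, taken disjoint, two *outer* states $o_+,o_-$, and one further state $r$. Let $I=\{o_+\}$ and $F=\{o_+,o_-\}$. In the rules below, $o$ ranges over the outer states and $a$ over $\Omega$.

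1. Each checker contributes the pushes $(z,a,\mathit{in}(z,a))$, the shifts $(z,\mathbf{ret},z)$, and the pops $(z',z,\mathit{out}(z',z))$.
2. A checker of sign $\sigma$ contributes the pushes $(o_\sigma,a,\mathit{in}(z_0,a))$. It also contributes the pops $(z',o_\sigma,o)$ for which $\mathit{out}(z',z_0)$ is accepting.
3. We add the pushes $(o_-,a,o)$ and $(o_-,\mathbf{ret},r)$, and the pops $(r,o_-,o)$.

Consider a final run that witnesses $w\in L(q,\beta)$. From a checker state it could never leave that checker without popping $\beta$. From $r$ it would have to pop $\beta$ at once. So $q=o_\sigma$ for some $\sigma$. Outer states have no shifts, so the first move is a push.

Suppose $w$ begins with a tree $t$. After a push by rule 3, the run would be in an outer state just before the last letter of $t$, and could not shift that letter. So rule 2 is used, and a checker of sign $\sigma$ accepts $t$.

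Otherwise, $w$ begins with $\mathbf{ret}$ or with an opening letter that is never closed. In the latter case, rule 2 would trap the run in a checker. So in both cases rule 3 is used and $\sigma=-$.

Thus $w$ determines $q$, and $\mathcal B$ is separated. The claim about $ta^\omega$ follows, since $o_-$ has a final run on $a^\omega$.

For completeness, split any word into maximal trees, unclosed opening letters, and unmatched letters $\mathbf{ret}$. The last kind occurs only on stack $\bot$. Read each tree from $o_\sigma$, where $\sigma$ is the sign of a checker that accepts it, and read each other piece from $o_-$. This run is final. ∎

**Example 3.3.** Let $\Omega=\{a,b,c\}$. Take the positive checkers "contains $a$" and "contains $b$", and the negative checker "contains neither". Lemma 3.2 gives a complete separated ωOPBA.

Let the pOPA emit $c\,a\,\mathbf{ret}\,b\,\mathbf{ret}\,\mathbf{ret}\,c^\omega$ with probability 1. Its first step is a support, which the ωOPBA can read in two ways from $o_+$ to $o_-$. In [18, Section 5.3], constraints (3a) and (3d) give the corresponding edge the weight 2. At the initial node, constraint (2c) then forces $z=2$, while (2a) forces $z=1$.

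## 4 Model Checking pOPA against Self-Verifying ωOPBA

Fix a pOPA $\mathcal A$ and a self-verifying ωOPBA $\mathcal B$ with $n\ge2$ states, over the same OP alphabet.

### 4.1 Qualitative Model Checking

We work in the semiring $\{0,1,2\}$ whose sum is $\max$. A product is $0$ if some factor is $0$, and is the largest factor otherwise.

The *profile* $h(x)$ of a stair $x$ is a $Q\times Q$ matrix. The entry $h(x)[p,q]$ is:

- $2$ if $\mathcal B$ can follow $x$ from $p$ to $q$ while entering a state of $F$;
- $1$ if it can follow $x$ from $p$ to $q$, but only without entering $F$;
- $0$ otherwise.

For an exit $y$, define $h(y)[p,r,q]$ in the same way, where $r$ is the state in the top symbol of $\mathcal B$ at the start.

Profiles of single moves are read off from $\delta$, and $h(xx')=h(x)h(x')$ for stairs. If $m$ is a push, $m'$ is a shift, and $y,y'$ are exits, then
$$\begin{aligned}
h(my)[p,q]&=\textstyle\sum_{p'}h(m)[p,p']\,h(y)[p',p,q],\\
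h(m'y)[p,r,q]&=\textstyle\sum_{p'}h(m')[p,p']\,h(y)[p',r,q],\\
h(myy')[p,r,q]&=\textstyle\sum_{q'}h(my)[p,q']\,h(y')[q',r,q].
\end{aligned}\tag{2}$$

Whether a run $x_1x_2\cdots$, split into nonempty stairs, lies in $L_\sigma$ depends only on the sequence $h(x_1),h(x_2),\dots$. We say that $\pi$ *leads from $I_\sigma$ to $q$* if $h(\pi)[p,q]\ge1$ for some $p\in I_\sigma$.

**Lemma 4.1.** The following can be done in polynomial time.

- (a) Given $c,d,p,q$ and $i\in\{1,2\}$, decide whether some nonempty stair $x$ from $c$ to $d$ has $h(x)[p,q]\ge i$, and if so return $h(x)$ for one such $x$.
- (b) Given $d,p,p'$, decide whether a single initial stair ending in $d$ leads both from $I_+$ to $p$ and from $I_-$ to $p'$.

*Proof.* There are polynomially many facts of the form in (a), for stairs and for exits. By (2) and multiplicativity, a fact about a composite path follows from facts about its parts. Any witnesses for the latter combine into a witness for the former. Saturate the set of facts, storing with each the profile of one witness. For (b), do the same on $\mathcal B\times\mathcal B$. ∎

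#### 4.1.1 Algorithm

For an idempotent profile $e$, put
$$\mathrm{Fin}(e)=\{p:\ e[p,q]\ge1\text{ and }e[q,q]=2\text{ for some }q\}.$$
Let $x$ be a loop at $d$ with profile $e$, and let $\pi$ be an initial stair ending in $d$. Then $\pi x^\omega\in L_\sigma$ iff $\pi$ leads from $I_\sigma$ to a state of $\mathrm{Fin}(e)$.

**Definition 4.2.** Let $d$ be recurrent, and let $x$ be a loop at $d$ with idempotent profile $e$. We call $e$ *decisive* at $d$ if
$$\pi\,(xy_1x)(xy_2x)\cdots\in L_+\iff \pi x^\omega\in L_+$$
for all initial stairs $\pi$ ending in $d$ and all loops $y_1,y_2,\dots$ at $d$.

The algorithm computes a decisive $e_d$ for each recurrent $d$. It answers "no" iff, for some such $d$, an initial stair ending in $d$ leads from $I_-$ to a state of $\mathrm{Fin}(e_d)$.

**Theorem 4.3.** For a pOPA and a self-verifying ωOPBA, whether $P(L_+)=1$ is decidable in polynomial time once $\mathcal C^\uparrow$ is given. The qualitative problem for self-verifying ωOPBA is therefore in PSPACE.

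#### 4.1.2 Correctness Proof

Replace the entries $0,1,2$ by the Boolean blocks
$$\begin{pmatrix}0&0\\0&0\end{pmatrix},\quad\begin{pmatrix}1&0\\1&1\end{pmatrix},\quad\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
This embeds the profiles of stairs into the semigroup of $2n\times2n$ Boolean matrices. We use two facts about $k\times k$ Boolean matrices.

- The powers of a matrix have preperiod at most $k^2$ and a period dividing $k!$ [21]. So $g^\sharp=g^{(k^2)!}$ is idempotent, and repeated squaring computes it in polynomial time.
- A sequence of distinct idempotents with $e_ie_j=e_{\max(i,j)}$ has length at most $(k^2+k+2)/2$ [13, Theorem 2].

**Lemma 4.4.** A decisive profile at a given recurrent node $d$ exists and can be computed in polynomial time.

*Proof.* Every loop $y$ at $d$ has a nonzero profile, since $\pi y^\omega$ lies in $L_+$ or in $L_-$. So Lemma 4.1(a) provides some $h(y)$, and we start with $e=h(y)^\sharp$.

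Let $x$ be a loop with the current profile $e$. A *challenge* to $e$ consists of a sign $\sigma$, states $p,p',q$, and loops $y,y'$ at $d$, subject to three conditions. In them, $g=e\,h(y)\,e$ and $g'=e\,h(y')\,e$.

- (i) Some initial stair $\pi$ ending in $d$ leads both from $I_\sigma$ to $p$ and from $I_{-\sigma}$ to $p'$.
- (ii) $p\in\mathrm{Fin}(e)$.
- (iii) $g[p',q]\ge1$ and $g'[q,q]=2$.

Each condition in (iii) amounts to a lower bound on one entry of $h(y)$ or $h(y')$, chosen among polynomially many. So Lemma 4.1 decides in polynomial time whether a challenge exists, and returns $g,g'$ if one does.

*If $e$ is not decisive, a challenge exists.* For some $\sigma$ we have $\pi x^\omega\in L_\sigma$ and $\pi(xy_1x)(xy_2x)\cdots\in L_{-\sigma}$. The first membership gives $p$. In a run of $\mathcal B$ witnessing the second, let $p'$ be the state after $\pi$, and let $q$ be a state that occurs at infinitely many block boundaries. Choose two such boundaries after the first block, with a visit to $F$ between them. A nonempty product of blocks has the form $xyx$ for a loop $y$, so (iii) follows.

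*Given a challenge, $g^\sharp\ne e$ or $g'^\sharp\ne e$.* Suppose both equal $e$, and put $Y=xyx$ and $Y'=xy'x$. After $\pi$, both $\pi YY'^\omega$ and $\pi Y^\omega$ can be split into stairs with profiles $g,e,e,\dots$. The run $\pi Y^\omega$ can also be split into stairs with profiles $e,e,\dots$. By (i) and (ii), both runs therefore lie in $L_\sigma$. But (i) and (iii) give $\pi YY'^\omega\in L_{-\sigma}$, a contradiction.

While a challenge exists, we replace $e$ by some $e'\in\{g^\sharp,g'^\sharp\}$ with $e'\ne e$. This $e'$ is again the profile of a loop at $d$, and $ee'=e'e=e'$. The successive idempotents thus satisfy $e_ie_j=e_{\max(i,j)}$ and are distinct. There are at most $2n^2+n+1$ of them, and the last one is decisive. ∎

Fix a decisive $e_d=h(x_d)$ for each recurrent $d$. The loops $x_d$ may be very long, but we never write them down. For an initial stair $\pi$, put $f(\pi)=1$ if $\pi$ ends in a recurrent $d$ and $\pi x_d^\omega\in L_+$. Put $f(\pi)=0$ otherwise. Let $\pi_j$ denote the first $j$ steps of a run.

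**Lemma 4.5.** Almost surely, $f(\pi_j)$ is eventually constant, with value 1 iff the run lies in $L_+$. Hence $P(L_+)=\lim_j\mathbb E[f(\pi_j)]$.

*Proof.* Take a run as in Lemma 2.2, a node $d$ of its BSCC, and $x=x_d$. The loop $xx$ occurs infinitely often, so the run has the form $\pi(xy_1x)(xy_2x)\cdots$. By decisiveness, it lies in $L_+$ iff $f(\pi)=1$.

Every long enough prefix that ends in $d$ has the form $\pi xy$ for a loop $y$. Since $\pi xy\,x^\omega=\pi(xyx)(xxx)^\omega$, decisiveness gives $f(\pi xy)=f(\pi)$. The BSCC is finite, so the first claim holds. The second follows by bounded convergence. ∎

*Proof of Theorem 4.3.* If $f(\pi)=1$ for all initial stairs that end in a recurrent node, then $P(L_+)=1$ by Lemma 4.5.

Suppose instead that $f(\pi)=0$ for some $\pi$ ending in a recurrent $d$. By (1), the steps begin with $\pi x_d$ with positive probability. By Lemma 2.2 and decisiveness, almost all such runs lie in $L_-$.

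The algorithm tests which case holds. It takes polynomial time by Lemmas 4.1 and 4.4. ∎

### 4.2 Quantitative Model Checking

**Paths as terms.** We use a many-sorted signature. It has one *exit sort* for each pair $(c,v)$, and one *stair sort* for each $d\in\mathcal C^\uparrow$. The operations are indexed by moves and sorts, and mirror the following unique decompositions.

- An exit is a pop move, or $m'y$, or $myy'$. Here $m'$ is a shift, $m$ is a push, and $y,y'$ are exits.
- An initial stair is empty, or $\pi m$ for a push or shift $m$, or $\pi my$ for a push $m$ and an exit $y$.

Terms thus correspond bijectively to exits and to initial stairs ending in $\mathcal C^\uparrow$. Let $\mathrm{wt}(o)$ be the probability of the move in operation $o$, and 1 for the empty stair. The weight of a path is then the product of the weights of its operations.

The automaton $\mathcal B$ induces a nondeterministic bottom-up tree automaton on these terms.

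- Its states are $V_+\uplus V_-$, where $V_\sigma=Q_\sigma\cup Q_\sigma^3$.
- An exit $y$ evaluates to the triples $(p,r,q)$ with $h(y)[p,r,q]\ge1$.
- A stair evaluates to the states to which it leads from $I_+\cup I_-$.

The transitions are given by (2) and multiplicativity. Declare the recurrent nodes $d$ to be *root sorts*, with accepting sets $\mathrm{Fin}(e_d)$. Since $\mathcal B$ is self-verifying, this tree automaton is *two-sided*, by which we mean:

- each transition uses states of one side only;
- each term of a root sort has an accepting run;
- all accepting runs on such a term lie on the same side.

That side is $+$ exactly when $f=1$.

**Lemma 4.6.** Consider a two-sided tree automaton with $N\ge2$ states, over a many-sorted signature with arities at most 2. For a term $t$ of a root sort, let $f(t)\in\{0,1\}$ indicate acceptance on side $+$.

In time polynomial in the input size and in $N^{\log N}$, one can compute dimensions $k_s\le N^{O(\log N)}$, rational matrices $M_o$ and rational vectors $\eta_s$ with the following properties. Define $\mu(t)\in\mathbb Q^{k_s}$, for $t$ of sort $s$, by
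$$\mu(o(t_1,\dots,t_r))=M_o\big(\mu(t_1)\otimes\dots\otimes\mu(t_r)\big).$$

- (a) $f(t)=\eta_s^\top\mu(t)$ for every term $t$ of a root sort $s$.
- (b) $\mu$ takes finitely many values.
- (c) Each unit vector of $\mathbb Q^{k_s}$ is $\mu(t)$ for some term $t$ of sort $s$.

The proof is in Appendix A.1. We apply the lemma with $N\le n^3+n$.

**Summing over exits.** For each exit sort $s$ we need the vector
$$m_s=\sum_{y\text{ of sort }s}\mathrm{wt}(y)\,\mu(y).$$
These vectors satisfy polynomial equations. The coefficients may be negative, however, so we cannot single out the right solution as the least one. We pass to second moments instead.

Put $\nu(y)=(1,\mu(y))$. Extend $M_o$ to a matrix $\hat M_o$ that also multiplies the constant coordinates, so that $\nu(o(y_1,\dots,y_r))=\hat M_o(\nu(y_1)\otimes\dots\otimes\nu(y_r))$. Define
$$X_s^*=\sum_{y\text{ of sort }s}\mathrm{wt}(y)\,\nu(y)\nu(y)^\top .$$
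This series converges absolutely, because the weights sum to at most 1 and $\nu$ is bounded by Lemma 4.6(b). The first column of $X_s^*$ is $(\tau_s,m_s)$.

For tuples $X=(X_s)$ of symmetric matrices indexed by the exit sorts, put
$$\Phi(X)_s=\sum_{o:\,s_1\times\dots\times s_r\to s}\mathrm{wt}(o)\;\hat M_o\,(X_{s_1}\otimes\dots\otimes X_{s_r})\,\hat M_o^\top .$$
Write $X\preceq Y$ if every $Y_s-X_s$ is positive semidefinite.

**Lemma 4.7.** $X^*$ is the $\preceq$-least solution of $X\succeq0$, $\Phi(X)=X$.

*Proof.* If $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$, then
$$A'\otimes B'-A\otimes B=(A'-A)\otimes B'+A\otimes(B'-B)\succeq0.$$
The map $Z\mapsto\hat M_oZ\hat M_o^\top$ also preserves $\preceq$, whatever the signs in $\hat M_o$. So $\Phi$ is monotone on positive semidefinite tuples.

By induction, $\Phi^j(0)$ is the part of the series $X^*$ contributed by terms with at most $j$ levels. Thus $\Phi^j(0)\to X^*$, and $X^*$ is a fixed point by continuity. Any fixed point $Y\succeq0$ satisfies $Y\succeq\Phi^j(0)$ for all $j$, and hence $Y\succeq X^*$. ∎

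**Summing over stairs.** On $W=\bigoplus_{d\in\mathcal C^\uparrow}\mathbb R^{k_d}$, define a linear map $K$ and a linear form $\lambda$ by
$$(Kv)_d=\sum_{o:\,c\to d}\mathrm{wt}(o)M_ov_c+\sum_{o:\,c\times s\to d}\mathrm{wt}(o)M_o(v_c\otimes m_s),$$
$$\lambda(v)=\sum_{d\text{ recurrent}}[d{\uparrow}]\,\eta_d^\top v_d .$$
Regard $\mu(\pi)$ as a vector of $W$, placed in the block of the endpoint of $\pi$. By multilinearity,
$$K^j\mu(\pi)=\sum_x\mathrm{wt}(x)\,\mu(\pi x),\tag{3}$$
where $x$ ranges over the stairs of $j$ steps that continue $\pi$ and end in $\mathcal C^\uparrow$. Let $v_0$ be the $\mu$-vector of the empty stair. Then (1), (3) and Lemma 4.6(a) give
$$\lambda(K^jv_0)=\mathbb E[f(\pi_j)].$$

By (1), the weights in (3) sum to at most $1/\big(\mathrm{wt}(\pi)\min_{d\in\mathcal C^\uparrow}[d{\uparrow}]\big)$, for every $j$. By Lemma 4.6(b) and (c), the powers of $K$ are therefore bounded. It follows that $W=\ker(\mathrm{Id}-K)\oplus\mathrm{im}(\mathrm{Id}-K)$. So there are vectors $w,z$ with
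$$Kw=w,\qquad v_0=w+(\mathrm{Id}-K)z.\tag{4}$$
For any such pair,
$$\frac1J\sum_{j<J}K^jv_0=w+\frac{z-K^Jz}{J}\longrightarrow w .$$
Lemma 4.5 now yields $P(L_+)=\lambda(w)$.

**Theorem 4.8.** For a pOPA $\mathcal A$ and a self-verifying ωOPBA with $n$ states, whether $P(L_+)\ge\varrho$ is decidable in space $(\|\mathcal A\|\,n^{\log n})^{O(1)}$. In particular, this holds for complete separated ωOPBA.

*Proof.* Compute $\mathcal C^\uparrow$, the profiles $e_d$, and the representation of Lemma 4.6. Then $P(L_+)\ge\varrho$ iff there exist $X,w,z$ such that:

- $X\succeq0$ and $\Phi(X)=X$;
- $X\preceq Y$ for every $Y\succeq0$ with $\Phi(Y)=Y$;
- (4) holds and $\lambda(w)\ge\varrho$, where $m_s$ and $\tau_s$ are read from the first columns of $X$.

We express $X_s\succeq0$ as $X_s=G_sG_s^\top$, and likewise for $Y_s$. We express $X_s\preceq Y_s$ as $\forall\xi\ \xi^\top(Y_s-X_s)\xi\ge0$. The result is an $\exists\forall$ sentence over the reals, of bounded degree and of size $(\|\mathcal A\|\,n^{\log n})^{O(1)}$. Sentences with a fixed number of quantifier blocks are decidable in polynomial space [20]. ∎

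### 4.3 Complexity

Both lower bounds are proved in Appendix A.2. The first shows that, in contrast to the flat case, completeness cannot be dropped unless EXPTIME = PSPACE.

**Theorem 4.9.** Qualitative model checking of pOPA against separated ωOPBA that need not be complete is EXPTIME-hard.

The second shows that the quasi-polynomial cost in Theorem 4.8 is already forced by complete separated automata.

**Theorem 4.10.** Deciding $P(L_{\mathcal B})\ge1/2$, for a pOPA and a complete separated ωOPBA $\mathcal B$, is hard for $\mathrm{DTIME}(n^{O(\log n)})$ under polynomial-time many-one reductions.

**Corollary 4.11.** Consider quantitative model checking of pOPA against complete separated ωOPBA, on inputs of size $N$.

- (a) For some $\varepsilon>0$, no deterministic algorithm solves it in time $O(N^{\varepsilon\log N})$.
- (b) If it is solvable in polynomial space, then $\mathrm{DTIME}(n^{O(\log n)})\subseteq\mathrm{PSPACE}$.

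*Proof.* By the time hierarchy theorem, some language is in $\mathrm{DTIME}(n^{2\log n})$ but not in $\mathrm{DTIME}(n^{\log n})$. Its reduction produces instances of size at most $n^c$, for some constant $c$ and all large $n$. Then $\varepsilon=1/(2c^2)$ proves (a). Part (b) is immediate from Theorem 4.10. ∎

The inclusion in (b) is open. The general simulation of time $t$ by Williams [23] uses space $O(\sqrt{t\log t})$, which here is still quasi-polynomial.

The upper bounds that [18] states for temporal logics are not affected by Example 3.3. Indeed, suppose a logic is closed under negation and translates into ωOPBA in exponential time, as POTL does [8]. Apply Theorems 4.3 and 4.8 to the automata for $\varphi$ and $\neg\varphi$. They give EXPTIME for the qualitative problem and EXPSPACE for the quantitative one, with no assumption on ambiguity.

## 5 Conclusion

For flat automata, separation implies unambiguity. For ωOPBA it does not, and by itself it leaves qualitative model checking EXPTIME-hard. Together with completeness, it provides an automaton for the complement. That keeps the qualitative problem in PSPACE and puts the quantitative problem in quasi-polynomial space. The quantitative problem in turn provably requires time $N^{\Omega(\log N)}$.

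A gap between time and space remains. Closing it would call for a better algorithm for the semidefinite fixed-point equations of Lemma 4.7, or for a lower bound that exploits their algebraic solutions.

## A Appendix: Omitted Proofs

### A.1 The Linear Representation

*Proof of Lemma 4.6.* A *context* $\kappa$ of sort $s$ is a term of a root sort with one hole $\square$ of sort $s$. Let $S(t)$ be the set of states to which a term $t$ evaluates. Let $T(\kappa)$ be the set of states at the hole from which $\kappa$ has an accepting run.

By two-sidedness, $S(t)\cap T(\kappa)$ is nonempty and lies in one side. That side is $V_+$ iff $f(\kappa[t])=1$. We store terms and contexts only through these sets, which are updated in polynomial time when an operation is applied.

The *Hankel matrix* of sort $s$ is $H_s[t,\kappa]=f(\kappa[t])$.

**Factoring $H_s$.** For $a\in V_+$, let $E(a)$ be the set of $b\in V_-$ such that $a,b\in S(t)$ for some term $t$ of sort $s$. Emptiness tests on the square of the automaton compute these sets in polynomial time. For all $t$ and $\kappa$ of sort $s$,
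$$a\in S(t)\Rightarrow S(t)\cap V_-\subseteq E(a),\qquad a\in T(\kappa)\Rightarrow T(\kappa)\cap E(a)=\emptyset .$$
The second implication holds because otherwise some term would have accepting runs on both sides.

Alice holds $S=S(t)$ and Bob holds $T=T(\kappa)$. They maintain a set $Z\supseteq S\cap T\cap V_-$, starting from $Z=V_-$. In each round they apply the first rule that fits.

1. If $Z=\emptyset$, they output 1.
2. If some $a\in S\cap V_+$ has $|Z\cap E(a)|\le|Z|/2$, Alice sends the least such $a$, and $Z$ becomes $Z\cap E(a)$.
3. If some $a\in T\cap V_+$ has $|Z\cap E(a)|>|Z|/2$, Bob sends the least such $a$, and $Z$ becomes $Z\setminus E(a)$.
4. Otherwise they output 0.

The two implications preserve the invariant on $Z$, so rule 1 is correct. Rule 4 is correct because any element of $S\cap T\cap V_+$ would trigger rule 2 or 3.

Each message at least halves $|Z|$. So there are at most $D=(2N+1)^{1+\log_2N}$ transcripts $\gamma$ with output 1. Let $\phi_\gamma(t)\in\{0,1\}$ indicate that Alice's messages and silences agree with $\gamma$, and define $\psi_\gamma(\kappa)$ likewise for Bob. Then
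$$H_s[t,\kappa]=\sum_\gamma\phi_\gamma(t)\,\psi_\gamma(\kappa).$$
Hence every linear relation among the vectors $\phi(t)$ also holds among the rows of $H_s$. The same is true of $\psi$ and the columns.

**Spanning the rows.** Suppose $\mathrm{row}(t)=\sum_ia_i\,\mathrm{row}(r_i)$ and $\mathrm{row}(t')=\sum_jb_j\,\mathrm{row}(r'_j)$. Apply the first relation to the context $\kappa[o(\square,t')]$, and then the second to the contexts $\kappa[o(r_i,\square)]$. This gives
$$\mathrm{row}(o(t,t'))=\sum_{i,j}a_ib_j\,\mathrm{row}(o(r_i,r'_j)).\tag{5}$$
The analogous identity holds for unary operations.

Start with empty sets $R_s$. Repeatedly apply an operation (possibly a constant) to terms already in these sets. Add the result to $R_s$ if its $\phi$-vector is outside the span of $\phi(R_s)$. At most $D$ terms are added per sort. When no more can be added, (5) and induction on terms show that the rows of $R_s$ span all rows of $H_s$.

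**Spanning the columns.** Start with $C_s=\{\square\}$ for root sorts, and $C_s=\emptyset$ otherwise. For a context $\kappa$ already chosen and a term $r$ in the sets $R$, form the well-sorted contexts $\kappa[o(\square)]$, $\kappa[o(\square,r)]$ and $\kappa[o(r,\square)]$. Add such a context to $C_s$ if its $\psi$-vector is outside the span of $\psi(C_s)$. Again there are at most $D$ additions per sort.

The resulting columns span all columns, by induction on the depth of the hole. Indeed, suppose $\mathrm{col}(\kappa)=\sum_jb_j\,\mathrm{col}(\kappa_j)$ and $\mathrm{row}(t)=\sum_ia_i\,\mathrm{row}(r_i)$, where the $\kappa_j$ and $r_i$ have been chosen. Then
$$\mathrm{col}(\kappa[o(\square,t)])=\sum_{i,j}a_ib_j\,\mathrm{col}(\kappa_j[o(\square,r_i)]),$$
and every column on the right is in the span. The other cases are analogous.

**The representation.** A linear relation among rows now holds iff it holds on the columns $C_s$. Gaussian elimination on $0/1$ matrices therefore selects terms $r_1,\dots,r_{k_s}\in R_s$ whose rows form a basis. It also computes the coordinates of any given row, with bit size polynomial in $D$.

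Let $\mu(t)$ be the coordinate vector of $\mathrm{row}(t)$. Let the columns of $M_o$ be the vectors $\mu(o(\dots))$ on tuples of basis terms. For a root sort $s$, let $\eta_s=(f(r_i))_i$.

The recursion for $\mu$ is (5). Property (a) follows by evaluating rows at $\square$. Property (b) holds because $\mathrm{row}(t)$ depends only on $S(t)$. Property (c) holds for the basis terms. ∎

### A.2 Hardness of Model Checking

We use that alternating space $s(n)$ equals deterministic time $2^{O(s(n))}$, for $s(n)\ge\log n$ [7].

Fix an alternating machine and an input. The work tape is binary, initially zero, and divided into $k$ *registers* of $b$ bits each. We may assume that every state is deterministic, existential, universal, accepting or rejecting. We may also assume that existential and universal states only choose between two next states. A *control* consists of a state and the positions of the two heads.

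**Faults.** We use the alphabet of Section 3. The opening letters are $\mathbf{nop}$ and the triples $(i,x,y)$, with $1\le i\le k$ and $x,y\in\{0,1\}^b$. A triple means "read $x$ from register $i$ and write $y$".

The *stored value* of register $i$ at a node is the value written by its closest proper ancestor of the form $(i,\cdot,\cdot)$. It is $0^b$ if there is no such ancestor. A node $(i,x,y)$ is a *fault* on register $i$ if $x$ differs from the stored value. Let $\mathrm{err}_i(t)\in\{0,1\}$ indicate that the tree $t$ has a fault on register $i$.

A checker with $2^{b+1}$ states computes $\mathrm{err}_i$. It keeps the stored value and a flag. On $\mathbf{ret}$ it restores the value from its stack and retains the flag.

**A random computation tree.** Let $t_{bad}$ be the tree with root $(1,0^b,1^b)$ and a single child $(1,0^b,0^b)$. The child is always a fault.

We generate a random tree $\mathbf t$ from the initial control. A rejecting control becomes $t_{bad}$. Any other control becomes $t_{bad}$ with probability $3/4$, and is otherwise expanded as follows.

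- An accepting control becomes a leaf $\mathbf{nop}$.
- An existential control becomes $\mathbf{nop}$ with one child, chosen uniformly from its two successors.
- A universal control becomes $\mathbf{nop}$ with both successors as children.
- A deterministic control whose work head is in register $i$ draws $x\in\{0,1\}^b$ uniformly. It executes its instruction as if the register contained $x$, obtaining a new content $y$ and a new control. It becomes $(i,x,y)$, with the new control as its child.

Each control produces at most $1/2$ a control in expectation, so $\mathbf t$ is almost surely finite. The fault-free outcomes are exactly the encodings of finite accepting computation trees. Hence
$$\theta:=P(\mathbf t\text{ has no fault})>0\iff\text{the machine accepts}.\tag{6}$$

**The pOPA.** This process is a branching process. Each type draws a *rule*, consisting of an opening letter and at most two child types. Auxiliary types produce $t_{bad}$. Below we place further nodes above $\mathbf t$, always with a root that has one fixed rule. A pOPA that emits the resulting tree, followed by $\mathbf{nop}^\omega$, is built as follows.

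Its states are the pairs (rule, type of the right sibling if any), each labeled by the letter of the rule. There are also a state *close* labeled $\mathbf{ret}$ and a state *sink* labeled $\mathbf{nop}$. The initial state is the pair for the root.

- A pair pushes. It then draws a rule for its first child and records the type of the second child, if any, as the sibling. If it has no children, it enters *close*.
- *close* shifts to itself and then pops. If the popped state records a sibling, it draws a rule for that sibling and records no further sibling. Otherwise it enters *close* again, or *sink* if the popped state is the root.
- *sink* pushes forever.

Unused distributions are arbitrary. The condition on pops holds, because $a\gtrdot a'$ iff $a=\mathbf{ret}$. The pOPA has size polynomial in $2^b$ and in the number of controls and auxiliary rules.

*Proof of Theorem 4.9.* Take an alternating polynomial-space machine for the complement of a language in EXPTIME. Let $b=1$, and let $k$ be the space bound. The pOPA emits $\mathbf t$ below a root $\mathbf{nop}$.

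Apply Lemma 3.2 to the $k$ positive checkers "$\mathrm{err}_i=1$". The resulting separated automaton has polynomial size, and $P(L_{\mathcal B})=1-\theta$. By (6), this equals 1 iff the machine rejects. ∎

*Proof of Theorem 4.10.* Take an alternating machine with space $O(\log^2n)$ for the complement of a language in $\mathrm{DTIME}(n^{O(\log n)})$. Choose $k=b=m$, where $m=O(\log n)$ and $m^2$ is at least the space bound. Then $2^{O(m)}$ is polynomial in $n$.

Add the sets $J\subseteq\{1,\dots,m\}$ as opening letters that do not touch the registers. For an arbitrary tree $t$, let $J(t)$ be the union of the set letters in $t$, and put
$$g(t)=\prod_{i\in J(t)}\mathrm{err}_i(t).$$
Call $t$ *positive* if $g(t)+|J(t)|$ is even, and *negative* otherwise.

**The probability.** The pOPA emits a root $\mathbf{nop}$, whose only child is a uniformly random set $J$, whose only child is $\mathbf t$. The indicator of positivity equals $\mathbf 1[|J|\text{ even}]-(-1)^{|J|}g$. Averaging it over $J$, for fixed $\mathbf t$, gives
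$$\frac12-2^{-m}\sum_J(-1)^{|J|}\prod_{i\in J}\mathrm{err}_i(\mathbf t)=\frac12-2^{-m}\prod_{i=1}^m\big(1-\mathrm{err}_i(\mathbf t)\big).$$
So the emitted tree is positive with probability $\frac12-2^{-m}\theta$. By (6), this is at least $\frac12$ iff the machine rejects.

It remains to build $2^{O(m)}$ checkers, with $2^{O(m)}$ states each, that accept only trees of their own sign and together accept all trees. Lemma 3.2 then yields the required complete separated ωOPBA. Every checker accumulates $J(t)$ in its state.

**Certifying $g=0$.** For each $J$ and each $i\in J$, take a checker that accepts $t$ iff $J(t)=J$ and $\mathrm{err}_i(t)=0$. Give it sign $+$ iff $|J|$ is even. These checkers accept exactly the trees with $g=0$, and their signs are correct.

**Certifying $g=1$.** Tracking all registers would take $2^{m^2}$ states, so we track one bit for each. Identify $\{0,1\}^m$ additively with the field $\mathbb F_{2^m}$, which can be constructed in time $2^{O(m)}$.

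For $\alpha\ne0$ in the field and $\ell\in\{1,\dots,m\}^m$, let $\chi_i(x)$ be the $\ell_i$-th bit of $\alpha x$. Say that $(\alpha,\ell)$ *catches* register $i$ in $t$ if some node $(i,x,y)$, with stored value $x'$, has $\chi_i(x)\ne\chi_i(x')$. A caught register has a fault.

For each $J$, each $\alpha\neq0$, and each $\ell$ with $\sum_i\ell_i\le2m$, take a checker that accepts $t$ iff $J(t)=J$ and $(\alpha,\ell)$ catches every register in $J$. Give it sign $+$ iff $|J|$ is odd.

This checker keeps the $m$ bits $\chi_i$ of the stored values, and restores them from its stack on $\mathbf{ret}$. It also keeps the set of registers caught so far. It thus has $2^{O(m)}$ states. There are at most $\binom{2m}{m}\le4^m$ admissible vectors $\ell$, and so $2^{O(m)}$ checkers in all. They accept only trees with $g=1$, and their signs are correct.

Finally, let $g(t)=1$. For each $i\in J(t)$ choose a fault on register $i$. Let $\Delta_i\ne0$ be the difference between the value read and the value stored at that fault. Draw $\alpha$ uniformly from the nonzero field elements. Let $\ell_i$ be the position of the first 1 in $\alpha\Delta_i$, and let $\ell_i=1$ for $i\notin J(t)$.

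Each $\alpha\Delta_i$ is uniform among the nonzero vectors. So for $i\in J(t)$,
$$\mathbb E[\ell_i]=\sum_{j=0}^{m-1}\frac{2^{m-j}-1}{2^m-1}\le\sum_{j\ge0}2^{-j}=2 .$$
Some $\alpha$ therefore gives $\sum_i\ell_i\le2m$. Since $\chi_i$ is additive and $\chi_i(\Delta_i)=1$, the pair $(\alpha,\ell)$ catches every register in $J(t)$. Thus one of our checkers accepts $t$.

The pOPA and all the checkers are constructed in time polynomial in $n$, which completes the reduction. ∎
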